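# Multiobjective Optimization in GAI Networks in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the approximation of the Pareto set for a fixed number $m\ge2$ of generalized additive (GAI) utility functions with nonnegative integer tables. The input is a GAI tree with $L$ cliques, tables of at most $W$ entries, and utilities bounded by $K$. The approximation scheme of Dubus, Gonzales and Perny computes an $\varepsilon$-covering with $O(LW(L\log K/\varepsilon)^{2m})$ arithmetic operations. We first give a deterministic algorithm that needs $\tilde O(LW(\log K/\varepsilon)^{2m-2})$ operations on any tree and is exact on one objective. We then show that, when the tree is a chain, a randomized algorithm needs only $\tilde O(LW(\log K)^m\varepsilon^{-m-8})$ expected operations. This exponent of $1/\varepsilon$ is optimal up to an additive constant independent of $m$.

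## 1 Introduction

When a decision concerns several agents or criteria, a natural first step is to list the available tradeoffs. If the alternatives are tuples of attribute values, there are too many of them to inspect, and preferences must be represented compactly. GAI models do this by writing each utility as a sum of local tables [Bacchus and Grove, 1995], arranged in a tree of cliques called a GAI net [Gonzales and Perny, 2004].

The Pareto set of such a model can be exponentially large, but it always has a small $\varepsilon$-covering [Papadimitriou and Yannakakis, 2000]. Dubus *et al.* [2009] compute one by passing sets of utility vectors along the tree and pruning them at each clique. Similar coverings have been used for influence diagrams [Marinescu *et al.*, 2012]. Since pruning errors add up, each clique works at precision about $\varepsilon/L$. The running time is $O(LW(L\log K/\varepsilon)^{2m})$ for an input of size $O(LW)$, which is already quintic in $L$ for two objectives.

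Errors accumulate less in shallow trees [Lampis, 2014; Henzinger *et al.*, 2023]. Near-linear schemes are also known for independent items [Bringmann *et al.*, 2026]. A general tree can be rebalanced to logarithmic depth, but this may triple the number of attributes per clique [Bodlaender and Hagerup, 1998], turning $W$ into $W^3$.

The closest result that avoids rebalancing concerns paths. Ashvinkumar [2026] measures resource consumption with random clocks. For $m$ resources and prescribed budgets, he states a running time of $\tilde O(|E|\,\varepsilon^{-(4m+1)})$ in a directed graph, with an error on every resource. His algorithm allows cycles, but it does not treat the sums of subsolutions that arise where a GAI net branches.

Our purpose is to obtain near-linear time in $LW$ together with a small exponent of $1/\varepsilon$. Section 2 fixes the setting, in which $m$ is constant and the tables contain nonnegative integers. Section 3 treats arbitrary trees with exponent $2m-2$, deterministically and with no error on the first objective (Theorem 1). Section 4 treats chains with exponent $m+8$, using randomization (Theorem 2). The size of the output rules out any exponent below $m-1$.

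## 2 Coverings of the Pareto Set and their Size

The alternatives form a finite product set $\mathcal X=X_1\times\dots\times X_n$. Each $x\in\mathcal X$ has a utility vector $u(x)=(u^1(x),\dots,u^m(x))$, to be maximized.

**Definition 1** *A GAI tree is a tree whose nodes, called cliques, are sets of attributes, such that the cliques containing any given attribute form a nonempty subtree (running intersection). Each clique $C$ has a table of vectors $u_C(x_C)\in\mathbb Z_+^m$, and $u(x)=\sum_Cu_C(x_C)$. The intersection of two adjacent cliques is their separator, which may be empty. The tree is a chain if it is a path.*

We write $L$ for the number of cliques and $W$ for the size of the largest table. The integer $K\ge2$ bounds all the $u^i(x)$. Throughout, $0<\varepsilon\le1$, and vector inequalities are componentwise. We write $u\succsim_\varepsilon v$ when $(1+\varepsilon)u\ge v$.

**Definition 2** *A set $\mathcal W\subseteq\mathcal X$ is an $\varepsilon$-covering if every $x\in\mathcal X$ has some $x'\in\mathcal W$ with $u(x')\succsim_\varepsilon u(x)$. It is one-exact if $x'$ can be chosen so that also $u^1(x')\ge u^1(x)$. It is two-sided if $x'$ can be chosen so that also $u(x)\succsim_\varepsilon u(x')$.*

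One-exact coverings were studied by Herzel *et al.* [2021]. A two-sided covering remains valid when some objectives are costs to be minimized.

**Example 1** *We extend the biobjective example of Dubus et al. [2009]. For each $k<m$ and $0\le j<p$, let a Boolean attribute give $2^j$ either to objective $k$ or to objective $m$. This is a chain with $LW=2(m-1)p$. Its $2^{(m-1)p}$ utility vectors are distinct and have the same coordinate sum $K=(m-1)(2^p-1)$, so none dominates another. For $\varepsilon=1/(K+1)$, $\varepsilon$-dominance between integer vectors bounded by $K$ is ordinary dominance. Every covering therefore has $\Omega(\varepsilon^{-(m-1)})$ elements, although $LW$ and $\log K$ are $O(\log(1/\varepsilon))$.*

Running times count operations on real numbers, including floors, logarithms, exponentials and, in Section 4, uniform random draws. Constants may depend on $m$, and $\tilde O$ hides powers of $\log(LW\log K/\varepsilon)$.

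We use two standard bounds. If $\xi$ has mean zero and lies in an interval of length $l$, and $B$ is a Bernoulli variable of mean $p$, then
$$\mathbb E\,e^{\beta\xi}\le e^{\beta^2l^2/8}\quad(\beta\in\mathbb R),\qquad \mathbb E\,e^{\beta(B-p)}\le e^{\beta^2p}\quad(|\beta|\le1).\tag{1}$$
The first is Hoeffding's lemma [Hoeffding, 1963]. The second follows from $e^\beta\le1+\beta+\beta^2$.

## 3 Covering Computation in Arbitrary GAI Trees

We reduce the problem to a few rounds of a path problem whose edges offer whole menus of utility vectors. Organizing a tree computation in such rounds follows Esparza *et al.* [2010], and Lampis [2014] uses a related induction to analyze randomly rounded sums.

The path problem is solved by a dynamic program over randomly rounded demands. This principle, and the recovery of paths by conditional expectations, appear in [Ashvinkumar, 2026]. The new point is that a whole menu can be processed at about the cost of a single vector, while one objective stays exact.

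### 3.1 From GAI Trees to Circuits

A *circuit* is an acyclic network of leaves, choice gates and binary sum gates. A leaf carries a vector and is its own only solution. A solution of a choice gate is a solution of one of its inputs. A solution of a sum gate consists of one solution of each input. The utility of a solution is the sum of its leaves.

Root the GAI tree and process it from the bottom. For each clique $C$ and instantiation $x_C$, create a leaf $u_C(x_C)$. For each child $C'$, use one sum gate to add to it the gate $g(C',x_{C\cap C'})$. Let $S$ be the separator between $C$ and its parent, empty at the root. Then $g(C,x_S)$ is a choice gate over the results for all $x_C$ extending $x_S$.

This circuit has $O(LW)$ gates and wires. By running intersection, the solutions of its top gate are the alternatives, and each solution of any gate is part of one of them.

Put $d=m-1$. We write vectors as *labels* $(a,y)$, where $a$ is the first objective and $y\in\mathbb R_+^d$ collects the others. A leaf is *active* if $y\ne0$. A solution has at most $\nu=\min\{L,dK\}$ active leaves. Set
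$$H=\lfloor\log_2\nu\rfloor+1,\qquad\eta=\frac{\varepsilon}{22H}.$$
We may assume $\varepsilon\ge1/(K+1)$, since a covering at that precision is already exact.

### 3.2 Routes in a Menu Graph

Let $M=K+1$, $\theta=\eta/(2d^2)$ and $\Gamma=\theta^{-1}\ln(8dM)$. Let $T$ be the least power of two with $T\ge4\Gamma/\eta$, so that $T=O(\log K/\eta^2)$.

**Definition 3** *A menu graph is an acyclic directed graph with a sink $\bot$ reachable from every vertex. Each edge carries a nonempty finite menu of labels in $\mathbb Z_+\times[0,T]^d$. A route $P$ from $v$ is a path from $v$ to $\bot$ with one label chosen on each edge, and $(a(P),y(P))$ is the sum of its labels. Every route must have $a(P)\le K$ and at most $\nu$ labels with $y\ne0$.*

For each vertex $v$ and demand $z\in\{0,\dots,T\}^d$, we compute a number $V_v(z)$. It represents an expected first objective, plus a reward $M$ for meeting the demand. Large labels tolerate coarse rounding, which we exploit as follows.

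The *step* of a label $(a,y)$ is the vector $h$ where $h_k$ is the largest power of two with $h_k^2\le\max\{1,y_k\}$. Write $y=c+f$, where $c_k$ is a multiple of $h_k$ and $0\le f_k<h_k$. The labels of an edge with the same $(h,c)$ form a *group*. Let $\langle z\rangle_h$ be obtained by rounding each $z_k$, independently and without bias, to a neighboring multiple of $h_k$. Since $h_k$ divides $T$, this vector stays in the grid.

Within a group, labels are compared by weighted sums with weights on a geometric grid, as is usual for convex Pareto sets [Diakonikolas and Yannakakis, 2008]. Put $\lambda_0=1/(8d\nu T)$ and
$$\Lambda=\{0\}\cup\{\lambda_0(1+\eta)^i\le2M:\ i=0,1,\dots\}.$$
Since $\nu$ and $T$ are polynomial in $K$, we have $|\Lambda|=O(\log K/\eta)$.

Consider an edge $e=(v,v')$, a group $(h,c)$ of $e$, and a grid point $\zeta$ with each $\zeta_k$ a multiple of $h_k$. Write $V'(z)=V_{v'}(z^+)$, where $z^+$ replaces negative coordinates by zero. With $\mathbf 1_k$ the $k$th unit vector, define
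$$s_k=\frac{V'(\zeta-c-dh_k\mathbf 1_k)-V'(\zeta-c)}{dh_k}.$$
Let $\lambda_k$ be the largest element of $\Lambda$ not exceeding $\max\{s_k,0\}$. The *score* of a label of the group is
$$S_e(\zeta;a,y)=a+V'(\zeta-c)+\sum_k\lambda_kf_k.$$
We set $V_\bot(0)=M$ and $V_\bot(z)=0$ for $z\ne0$. In reverse topological order, we then compute
$$V_v(z)=\max_{e,h}\ \mathbb E\Big[\max_{(a,y)}S_e(\langle z\rangle_h;a,y)\Big].\tag{2}$$
Here $e$ leaves $v$, $h$ is a step occurring on $e$, and the inner maximum is over the labels of $e$ with step $h$. All maximizers are stored.

Scores have a probabilistic meaning. For $0\le p\le f$, let $J(p)$ equal $dh_k\mathbf 1_k$ with probability $p_k/(dh_k)$ for each $k$, and $0$ otherwise. Then
$$\mathbb E\,V'(\zeta-c-J(p))=V'(\zeta-c)+\sum_ks_kp_k.$$
Taking $p_k=f_k\lambda_k/s_k$ if $s_k>0$, and $p_k=0$ otherwise, gives
$$S_e(\zeta;a,y)=a+\mathbb E\,V'(\zeta-c-J(p)).\tag{3}$$
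By induction, $0\le V_v\le M+\max_Pa(P)<2M$, where $P$ ranges over the routes from $v$. Hence $s_k\le2M$, and so $\lambda_k\ge s_k/(1+\eta)-\lambda_0$. It follows that
$$S_e(\zeta;a,y)\ge a+\mathbb E\,V'\big(\zeta-c-J(f/(1+\eta))\big)-\lambda_0\|y\|_1.\tag{4}$$

Both roundings have noise controlled by the label. Let $\omega_k=h_k^2$ if $h_k>1$, and $\omega_k=0$ otherwise. Then $\omega_k\le y_k$ for every label with step $h$. For $|\beta|\le\theta$,
$$\mathbb E\,e^{\beta((\langle z\rangle_h)_k-z_k)}\le e^{\theta\eta\omega_k/2},\qquad\mathbb E\,e^{\beta(J_k(p)-p_k)}\le e^{\theta\eta y_k/2}.\tag{5}$$
If $h_k>1$, both bounds follow from Hoeffding's lemma and $\theta^2d^2=\theta\eta/2$. If $h_k=1$, then $z_k$ is not changed by rounding, and $J_k$ is $d$ times a Bernoulli variable of mean $p_k/d\le y_k/d$. The second part of (1) then applies.

The next two lemmas compare $V$ with actual routes.

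**Lemma 1** *For every route $P$ from $v$ and every demand $z$,*
$$V_v(z)\ge a(P)+M-\lambda_0\|y(P)\|_1-M\sum_{k:z_k>0}e^{\theta(z_k-(1-2\eta)y_k(P))}.$$

**Proof.** At $\bot$, the right side is $M$ for $z=0$ and is negative otherwise. Let $P$ start with a label $(a,y)$ on an edge $(v,v')$. Draw $\zeta=\langle z\rangle_h$ and $J=J(p)$ independently, with $p=f/(1+\eta)$, and put $Z=(\zeta-c-J)^+$. By (2) and (4),
$$V_v(z)\ge a+\mathbb E\,V_{v'}(Z)-\lambda_0\|y\|_1.$$
If $Z_k>0$, then $z_k>0$ and $Z_k=\zeta_k-c_k-J_k$. Since $c_k+p_k\ge(1-\eta)y_k$, (5) gives
$$\mathbb E\,e^{\theta(\zeta_k-c_k-J_k)}\le e^{\theta(z_k-(1-2\eta)y_k)}.$$
Apply the induction hypothesis to the rest of $P$ at demand $Z$, and take expectations. ∎

For $t\in\mathbb R^d$, define
$$\Psi(z,t)=M\sum_{k:t_k>0}e^{\theta(t_k-(1-\eta)z_k)}.$$
We write $[\,\cdot\,]$ for the indicator of a condition.

**Lemma 2** *Given $v$, $z$ and $t$, one can find a route $P$ from $v$, in constant time per edge of $P$, such that*
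$$a(P)+M\,[y(P)\ge t]\ge V_v(z)-\Psi(z,t).$$

**Proof.** At $\bot$ the claim is clear if $t\le0$ or $z\ne0$. In the remaining case $\Psi(z,t)\ge M$.

Elsewhere, take the maximizing pair $(e,h)$ in (2). Draw $\zeta=\langle z\rangle_h$, take the best label $(a,y)$ for $\zeta$, and draw $J$ as in (3). With $Z=(\zeta-c-J)^+$, we have $V_v(z)=\mathbb E(a+V_{v'}(Z))$. Moreover,
$$\Psi(Z,t-y)\le M\sum_{k:t_k>0}e^{\theta(t_k-(1-\eta)\zeta_k)}\;e^{\theta((1-\eta)(c_k+J_k)-y_k)}.$$
Condition on $\zeta$. By (5) and $c_k+p_k\le y_k$, the last factor has expectation at most $e^{-\theta\eta y_k/2}\le e^{-\theta\eta\omega_k/2}$. This bound does not depend on $\zeta$. Averaging over $\zeta$ and using (5) again gives $\mathbb E\,\Psi(Z,t-y)\le\Psi(z,t)$.

One of the at most $2^d(d+1)$ outcomes therefore satisfies
$$a+V_{v'}(Z)-\Psi(Z,t-y)\ge V_v(z)-\Psi(z,t).$$
Select it and continue from $(v',Z,t-y)$. ∎

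Because the first objective is integral, the small errors in these lemmas can be removed. Let each coordinate of $t$ be zero or lie in $(T/4,T/2]$. Define
$$z=\lceil(1+3\eta)t\rceil,\qquad\alpha(v,t)=\lceil V_v(z)-M-\tfrac12\rceil.$$

**Proposition 1**

1. *If $\alpha(v,t)\ge0$, Lemma 2 yields a route with $a(P)\ge\alpha(v,t)$ and $y(P)\ge t$.*
2. *Every route from $v$ with $y(P)\ge(1+8\eta)t$ has $a(P)\le\alpha(v,t)$.*
3. *In (2), an edge with $\mu$ labels is processed in time $O(\mu|\Lambda|^d+(T\log T)^d)$.*

**Proof.** If $t_k>0$, then $\eta t_k\ge\Gamma\ge1$. Hence $z_k\le(1+4\eta)t_k\le T$.

1. For $t_k>0$ we have $(1-\eta)z_k-t_k\ge\eta t_k\ge\Gamma$, so $\Psi(z,t)\le1/8$. The integer $a(P)+M[y(P)\ge t]$ thus exceeds $\alpha+M-1$, and is at least $\alpha+M$. Since $a(P)<M$, the indicator equals one and $a(P)\ge\alpha$.

2. For $t_k>0$, the bound $\eta\le1/16$ gives $(1-2\eta)y_k(P)\ge(1+5\eta)t_k\ge z_k+\Gamma$. Also $\lambda_0\|y(P)\|_1\le\lambda_0d\nu T=1/8$. Lemma 1 gives $V_v(z)\ge a(P)+M-1/4$, whence $\alpha\ge a(P)$.

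3. For each nonempty group and each $\lambda\in\Lambda^d$, tabulate a label maximizing $a+\lambda\cdot f$. This takes $O(\mu|\Lambda|^d)$ time. The best score of a group at a point $\zeta$ is then available in constant time.

   For a step $h$, there are at most $\prod_k2T/h_k$ points $\zeta$. Since $y_k<4h_k^2$, there are at most $\prod_k4h_k$ groups. The product is at most $(8T)^d$, whatever $h$ is. The expectations in (2) take a further $O(T^d)$ time, and there are $O(\log^dT)$ steps. ∎

### 3.3 A Deterministic FPTAS

Round $j$ computes a label set $\mathcal L_j(g)$ for every gate $g$. It uses a graph $G_j$ whose vertices are the gates and $\bot$:

- a leaf has an edge to $\bot$ carrying its own label;
- a choice gate has an edge to each input, carrying $(0,0)$;
- a sum gate has an edge to each input, carrying the set $\mathcal L_{j-1}$ of the other input.

Targets are taken in $\Theta^d$, where $\Theta=\{0\}\cup\{(1+\eta)^i/2\le K:i=0,1,\dots\}$. The *scale* of a target $t$ is the vector $b$ of powers of two with $b_k/2<t_k\le b_k$, where $b_k=1/2$ if $t_k=0$.

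To *adapt* a menu to $b$, replace each $y_k<\eta b_k/(2\nu)$ by $0$ and each $y_k>2b_k$ by $2b_k$. Then multiply coordinate $k$ by $T/(2b_k)$. Among labels with equal $y$, keep one with the largest $a$, and remember its original. We write $\bar t$ for a target multiplied in the same way.

**Function** `Cover`
01 $\mathcal L_0(g)\leftarrow\{(a_g,0)\}$ for all $g$, where $a_g$ is the largest first objective of a solution of $g$
02 **for** $j=1,\dots,H$ and **for all** scales $b$ **do**
03 &emsp;adapt the menus of $G_j$ to $b$ and compute $V$ by (2)
04 &emsp;**for all** gates $g$ and targets $t$ of scale $b$ **do**
05 &emsp;&emsp;**if** $\alpha(g,\bar t)\ge0$ **then** add $(\alpha(g,\bar t),t)$ to $\mathcal L_j(g)$
06 **return** a solution dominating each label of $\mathcal L_H$ at the top gate

**Theorem 1** *Fix $m\ge2$. On any GAI tree with nonnegative integer tables,* `Cover` *deterministically returns a one-exact $\varepsilon$-covering using*
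$$O\Big(LW\,(\log K/\varepsilon)^{2m-2}\,\ell^{3m-2}\Big)$$
*operations, where $\ell=\log_2\big(2\min\{L,K\}(\log_2K)/\varepsilon\big)$.*

**Proof.** We prove two properties by induction on $j$.

**P1:** Each label of $\mathcal L_j(g)$ is weakly dominated by a solution of $g$, which can be recovered in time linear in its number of gates.

**P2:** For each solution $x$ of $g$ with fewer than $2^j$ active leaves, some $(a,t)\in\mathcal L_j(g)$ has $a\ge a(x)$ and $(1+11\eta)^jt\ge y(x)$.

Both hold for $j=0$, where the values $a_g$ come from one ordinary maximization pass. Assume they hold for $j-1$.

By P1, every route of $G_j$ from $g$ expands into a solution of $g$ that weakly dominates it. Each label with $y\ne0$ contributes an active leaf to that solution. The adapted graphs thus satisfy Definition 3, and Proposition 1(1) gives P1 for $j$. By Proposition 1(2) with $t=0$, the sets $\mathcal L_j(g)$ are nonempty.

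For P2, descend through $x$ from $g$. At each sum gate, enter a part with at least as many active leaves as the other. The other part has fewer than $2^{j-1}$ active leaves, so P2 provides a label for it. We obtain a route $P$ with
$$a(P)\ge a(x),\qquad(1+11\eta)^{j-1}y(P)\ge y(x).$$

Put $t_k=0$ if $y_k(x)=0$. Otherwise let $t_k$ be the largest element of $\Theta$ not exceeding $y_k(P)/(1+9\eta)$. This quotient lies in $[1/2,K]$, because $y_k(x)\ge1$ and
$$(1+11\eta)^H\le e^{\varepsilon/2}\le1+\varepsilon\le2.$$
Hence $(1+11\eta)t_k\ge(1+\eta)(1+9\eta)t_k\ge y_k(P)$.

Now adapt the menus to the scale $b$ of $t$, and consider a coordinate with $t_k>0$. If some label of $P$ is capped, it alone contributes $2b_k\ge(1+8\eta)t_k$. Otherwise the route loses at most $\eta b_k/2\le\eta t_k$. In both cases at least $(1+8\eta)t_k$ remains before multiplication. Proposition 1(2) gives $\alpha(g,\bar t)\ge a(x)$, which proves P2.

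Since $\nu<2^H$, P1 and P2 for $j=H$ show that the output is a one-exact $\varepsilon$-covering.

It remains to bound the time. Adapting a menu takes $O(|\Theta|^d)=O((\log K/\eta)^d)$ operations and leaves $O((\log(\nu/\eta)/\eta)^d)$ labels. The quantities $H$, $\log(\nu/\eta)$ and $\log T$ are all $O(\ell)$. By Proposition 1(3), one edge at one scale therefore costs
$$O\big((\ell\log K/\eta^2)^d\big)=O\big((\ell^3\log K/\varepsilon^2)^d\big).$$
There are $O(LW)$ edges, $O(\log^dK)$ scales and $O(\ell)$ rounds, which gives the stated bound. The queries of line 05 and the $O(L|\Theta|^d)$ operations of line 06 fit within it. ∎

Since $\ell^{3m-2}=O(L\log K/\varepsilon)$, this improves the bound of Dubus *et al.* [2009] by a factor $\Omega(L^{2m-1}\log K/\varepsilon)$.

## 4 Covering Computation in GAI Chains

Random rounding needs about $\varepsilon^{-2}$ demand values per objective, which explains the factor two in the exponent above. On chains we can avoid enumerating these values. We store only *decisions*, on a random partition with about $1/\varepsilon$ intervals per objective, and evaluate them by simulation.

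Building a strategy backwards from simulated plays is the policy search method of Bagnell *et al.* [2003]. Its guarantee is relative to baseline distributions that should be close to the state distributions of a good strategy. Here we must compete with all alternatives at once, without knowing where they pass. The lemma below makes this possible.

### 4.1 Choosing on a Random Partition

Let $\sigma>0$ satisfy $\rho=4m\sigma<1$. On each of the $m$ axes, cut every gap between consecutive integers independently with probability $\rho$. Products of the resulting intervals are called *cells*, and $C(z)$ is the cell containing $z$. Let $\kappa$ be the probability distribution on $\mathbb Z^m$ proportional to $(1-\sigma)^{\|z\|_1}$.

Suppose that each cell selects, from a given family, the function with the best average on that cell. In expectation, the resulting patchwork is as good as every member of the family under every translate of $\kappa$. Thus the size of the cells causes no loss.

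**Lemma 3** *Let $\mathcal F$ be a finite family of functions $\mathbb Z^m\to[0,1]$, fixed before the partition is drawn. For each cell $C$, let $F_C\in\mathcal F$ be chosen in any way, possibly at random, and put*
$$\operatorname{err}(C)=\max_{F\in\mathcal F}\frac1{|C|}\sum_{z\in C}\big(F(z)-F_C(z)\big).$$
*Assume $\mathbb E(\operatorname{err}(C(z))\mid\text{partition})\le\delta(z)$ for a fixed function $\delta$. Then, for all $F^*\in\mathcal F$ and $t\in\mathbb Z^m$,*
$$\mathbb E\sum_z\kappa(z-t)F_{C(z)}(z)\ge\sum_z\kappa(z-t)\big(F^*(z)-2\delta(z)\big).$$

**Proof.** By translation, take $t=0$. Put $w(z)=(1-\sigma)^{\|z\|_1}$. For a box or an interval $R$, let $w^*(R)$ be the maximum of $w$ on $R$.

On one axis, the cell of $z$ extends by $j$ steps in the direction of the origin with probability $\rho(1-\rho)^j$. Therefore
$$\mathbb E\,w^*(C(z))\le w(z)\Big(\sum_{j\ge0}\frac{\rho(1-\rho)^j}{(1-\sigma)^j}\Big)^m\le w(z)\Big(1-\frac1{4m}\Big)^{-m}\le2w(z).\tag{6}$$

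Draw a second partition, independent of everything else, with cut probability $\sigma$. Let $B$ be its cell containing $0$. Then $B$ contains $z$ with probability $w(z)$, and meets a box $R$ with probability $w^*(R)$. Define the *gain* of $R$ as
$$G(R)=\max_{F\in\mathcal F}\sum_{z\in R}\big(F(z)-F^*(z)\big),\qquad0\le G(R)\le|R|.$$

If a cell $C$ meets $B$, split $C\setminus B$ into *pieces*
$$(C_1\cap B_1)\times\dots\times(C_{k-1}\cap B_{k-1})\times I\times C_{k+1}\times\dots\times C_m,$$
where $1\le k\le m$ and $I$ is one of the at most two intervals forming $C_k\setminus B_k$. Subtracting the sums over the pieces from the sum over $C$ gives
$$\sum_{z\in C\cap B}(F_C-F^*)(z)\ge G(C)-|C|\operatorname{err}(C)-\sum_{\text{pieces }R\text{ of }C}G(R).\tag{7}$$

We claim that any fixed box is at most as likely to be a piece as to be a cell meeting $B$. On one axis, an interval $I$ is a cell meeting $B$ with probability
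$$\pi(I)=w^*(I)\,\rho^2(1-\rho)^{|I|-1}.$$

For $I$ to be the intersection of a cell with $B$, it must meet $B$ and have no interior cut of the first partition. Each of its two boundary gaps must also be cut by one of the partitions. The probability is at most $(1+\sigma/\rho)^2\pi(I)$.

For $I$ to be a component of $C\setminus B$, with $C$ meeting $B$, it must avoid $0$. By symmetry, suppose that its left end is $i>0$. Then $B$ ends at $i-1$, and the first cut of the first partition after $i-1$ is at the right end of $I$. The probability is
$$(1-\sigma)^{i-1}\sigma\,(1-\rho)^{|I|}\rho\le(\sigma/\rho)\,\pi(I).$$

The axes are independent. A box $R$ is thus a piece with probability at most
$$m\,\frac\sigma\rho\Big(1+\frac\sigma\rho\Big)^{2m}\prod_k\pi(R_k)\le\frac{\sqrt e}4\prod_k\pi(R_k),$$
which proves the claim.

Sum (7) over the cells meeting $B$ and take expectations. All sums converge absolutely by (6) and the claim. The gains are nonnegative and do not depend on the partitions, so the claim shows that their total contribution is nonnegative. Hence
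$$\mathbb E\sum_zw(z)(F_{C(z)}-F^*)(z)\ge-\sum_z\mathbb E\big(w^*(C(z))\operatorname{err}(C(z))\big)\ge-2\sum_zw(z)\delta(z).$$
Dividing by $\sum_zw(z)$ completes the proof. ∎

### 4.2 A Randomized FPTAS

A chain defines an acyclic graph whose vertices are the instantiations of the separators, together with a source $s$ and a sink $\bot$. Each table entry is an edge $e$ with a utility vector $u(e)$. There are at most $LW$ edges, and the paths from $s$ to $\bot$ are the alternatives.

We choose new parameters. Let $A$ be a sufficiently large integer depending only on $m$, and put
$$q=\lceil24m/\varepsilon\rceil,\quad\sigma=1/q,\quad\Delta=Aq,\quad T=Aq^2,\quad r=2mT+1,\quad\gamma=\frac1{100r}.$$
Let $\Omega=[-3T,3T]^m$.

A *scale* is now a vector $b$ of $m$ powers of two between $1/2$ and $K$. Fix one, and put $y_k(e)=Tu^k(e)/(2b_k)$. Let $Y(e)$ be obtained by rounding each coordinate of $y(e)$, independently and without bias, to a neighboring integer. Write $p_e=\Pr(Y(e)\ne0)$. We extend $y$ and $Y$ to paths by summation.

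A *play* starts at a vertex $v$, with a demand $z\in\mathbb Z^m$ and $i$ phases left. If $i=0$, it is lost. Otherwise the player selects a path from $v$ to $\bot$ and walks along it, drawing $Y(e)$ afresh on each edge.

- At the first edge with $Y(e)\ne0$, she stops at its head and continues with demand $z-Y(e)$ and $i-1$ phases.
- If she reaches $\bot$ without meeting such an edge, the play ends. It is won if $\|z\|_\infty\le3\Delta$.

The following function builds her strategy, with $N=\lceil\gamma^{-2}\ln(2LW/\gamma)\rceil$.

**Function** `BuildStrategy`
01 **for** $i=1,\dots,r$ **do**
02 &emsp;draw a new partition with cut probability $\rho=4m\sigma$
03 &emsp;**for all** cells $C$ meeting $\Omega$ **do**
04 &emsp;&emsp;**for all** edges $e$ with $p_e>0$ **do**
05 &emsp;&emsp;&emsp;$\hat g(e)\leftarrow$ the fraction of wins in $N$ independent plays from the head of $e$, with $i-1$ phases and demand $z-Y$, where $z$ is uniform in $C$ and $Y$ is drawn as $Y(e)$ given $Y(e)\ne0$
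06 &emsp;&emsp;$U(\bot)\leftarrow$ the fraction of points $z\in C$ with $\|z\|_\infty\le3\Delta$
07 &emsp;&emsp;**for all** $v\ne\bot$ in reverse topological order **do**
08 &emsp;&emsp;&emsp;$U(v)\leftarrow\max_{e=(v,v')}\{p_e\hat g(e)+(1-p_e)U(v')\}$; store a best edge for $(i,C,v)$

With $i$ phases left, the player follows the edges stored for the cell of the $i$th partition that contains her demand. If this cell misses $\Omega$, she follows fixed default edges.

The complete algorithm runs `BuildStrategy` for every scale. For each target $t\in\{0,\Delta,\dots,T\}^m$, it then makes one play from $s$ with $r$ phases and demand $t+\Xi$, where $\Xi$ has distribution $\kappa$. If the play is won, the path traversed is output. All of this is repeated independently $O(\log(q\log K))$ times.

**Theorem 2** *Fix $m\ge2$. On any GAI chain with nonnegative integer tables, this algorithm returns a two-sided $\varepsilon$-covering with probability at least $0.99$. Its expected number of operations is*
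$$O\Big(LW\,(\log K)^m\,\varepsilon^{-m-8}\,\bar\ell^{\,3}\Big),\qquad\bar\ell=\log_2\big(2LW(\log_2K)/\varepsilon\big).$$

**Proof.** We will use $\Pr(\|\Xi\|_\infty>j)\le me^{-j/q}$ for integers $j\ge0$, which follows by summing a geometric series.

*One phase.* Condition on the tables of the phases below $i$, and fix a vertex $v$. For a path $Q$ from $v$ to $\bot$, let $F^Q(z)$ be the probability of winning from $(v,z)$ with $i$ phases, when the player selects $Q$ first and uses the tables afterwards. These functions form a finite family, fixed before the $i$th partition is drawn.

Consider a cell $C$ meeting $\Omega$. The average of $F^Q$ on $C$ is a convex combination of $U(\bot)$ and the expectations of the $\hat g(e)$, for $e\in Q$. Line 08 maximizes the corresponding combination of the estimates over all $Q$. By Hoeffding's inequality, each estimate errs by more than $\gamma$ with probability at most $2e^{-2N\gamma^2}\le\gamma/(LW)$. So $\operatorname{err}(C)\le2\gamma$ except with probability $\gamma$.

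Lemma 3 therefore applies with $\delta=3\gamma$ on $\Omega$ and $\delta=1$ elsewhere. Let $\Phi_i(v,t)$ be the probability of winning from $v$ with $i$ phases and demand $t+\Xi$, taken over the tables as well as the play. For integer $t\in[-2T,2T]^m$ and every $Q$, we obtain
$$\Phi_i(v,t)\ge\mathbb E\,F^Q(t+\Xi)-\tau,\qquad\tau=6\gamma+2me^{-Aq}.\tag{8}$$

*All phases.* We claim that, for every path $Q$ from $v$ to $\bot$ and every integer vector $t$ with coordinates at most $T$,
$$\Phi_i(v,t)\ge\Pr\Big(\|Y(Q)\|_1<i,\ \ \min_k(t_k-Y_k(Q))\ge-2T,\ \ \|t+\Xi-Y(Q)\|_\infty\le3\Delta\Big)-i\tau.\tag{9}$$
The probability is zero if $i=0$ or some $t_k<-2T$. Otherwise apply (8), and condition on the first nonzero draw along $Q$.

If there is none, the contribution to $\mathbb E\,F^Q(t+\Xi)$ is $\Pr(\|t+\Xi\|_\infty\le3\Delta)$. If it is $Y$, on an edge with head $v'$, the contribution is $\Phi_{i-1}(v',t-Y)$. Since $\|Y\|_1\ge1$, the induction hypothesis for the rest of $Q$ gives (9).

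*Rounding errors.* Let $P$ be any walk in which each edge is chosen before its rounding is drawn. This includes fixed paths and plays. By (1), for $|\beta|\le1$, the quantity $\exp(\beta(Y_k-y_k)-\beta^2y_k)$, evaluated on successive prefixes of $P$, is a supermartingale starting at $1$.

Suppose that $x=|Y_k(P)-y_k(P)|>\Delta$ and $\min\{Y_k(P),y_k(P)\}\le2T$. For one of the two values $\beta=\pm\Delta/(6T)$, the final exponent is at least
$$|\beta|x-\beta^2(2T+x)\ge|\beta|\Delta-3T\beta^2=A/12.$$
Markov's inequality gives
$$\Pr\big(\exists k:\ |Y_k(P)-y_k(P)|>\Delta\text{ and }\min\{Y_k(P),y_k(P)\}\le2T\big)\le2me^{-A/12}.\tag{10}$$
Choose $A$ so that $2me^{-A/12}+me^{-A}\le0.1$ and $r\tau\le0.1$ for all $q\ge1$. This is possible because $r\tau=0.06+2m(2mAq^2+1)e^{-Aq}$.

*Covering.* Call a pair $(b,t)$ *useful* if some path $P$ from $s$ to $\bot$ has $y(P)\in[0,T]^m$ and $\|y(P)-t\|_\infty\le\Delta$. With probability at least $0.9$, both $\|Y(P)-y(P)\|_\infty$ and $\|\Xi\|_\infty$ are at most $\Delta$. The event in (9) then holds for $Q=P$ and $i=r$. Thus $\Phi_r(s,t)\ge0.8$.

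A winning play with $\|\Xi\|_\infty\le\Delta$ traverses a path $P'$ with $\|Y(P')-t\|_\infty\le4\Delta$. In particular $Y_k(P')\le2T$ for all $k$. By (10), with probability at least $0.7$, the play outputs a path with $\|y(P')-t\|_\infty\le5\Delta$. There are $O((q\log K)^m)$ pairs $(b,t)$. After the repetitions, every useful pair has such a path with probability at least $0.99$.

Now let $P$ be any alternative. Choose $b_k=1/2$ if $u^k(P)=0$, and $b_k\le u^k(P)<2b_k$ otherwise. Let $t$ be the target nearest to $y(P)$. This pair is useful, so some output $P'$ satisfies
$$\|y(P')-y(P)\|_\infty\le6\Delta\le\varepsilon T/4.$$
If $u^k(P)=0$, then $y_k(P')=Tu^k(P')<T$, so $u^k(P')=0$. Otherwise $y_k(P)\ge T/2$, and $u^k(P')/u^k(P)$ lies in $[1-\varepsilon/2,1+\varepsilon/2]$. Hence $u(P)$ and $u(P')$ $\varepsilon$-dominate each other.

*Running time.* On each axis we generate only the cuts inside $[-3T,3T]$ and the first cut beyond each end. The expected number of cells meeting $\Omega$ is $(1+6T\rho)^m=O(q^m)$. The cell of a demand is found by binary search.

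For fixed $(i,C)$, the stored edges form a tree directed towards $\bot$, as do the default edges. For each vertex and each $j\le\log_2L$, record the $2^j$th successor and the product of the $1-p_e$ on the way to it. The first nonzero draw is then sampled by drawing one uniform number and finding where the running product falls below it. A phase is thus simulated in $O(\bar\ell)$ operations, however many edges it traverses.

Line 05 dominates the cost, including that of these records and of writing down the output paths. One call of `BuildStrategy` takes expected time
$$O(r\cdot q^m\cdot LW\cdot N\cdot r\bar\ell)=O(LW\,q^{m+8}\,\bar\ell^{\,2}),$$
since $r=O(q^2)$ and $N=O(q^4\bar\ell)$. There are $O(\log^mK)$ scales and $O(\bar\ell)$ repetitions. ∎

The proof uses the chain only through its graph. It applies to source-to-sink paths in any acyclic graph with nonnegative integer vectors, with the number of edges in place of $LW$.

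## 5 Conclusion

For a fixed number of objectives with nonnegative integer tables, the Pareto set of a GAI net can be covered in time near-linear in $LW$, whatever the shape of the tree. Compared with Dubus *et al.* [2009], Theorem 1 replaces the factor $L^{2m}$ by logarithmic terms, lowers the exponent of $1/\varepsilon$ from $2m$ to $2m-2$, and makes one objective exact.

On chains, Theorem 2 gives the exponent $m+8$, which is smaller still for $m>10$ and is within $9$ of the lower bound of Example 1. Being two-sided, it also applies to costs. On acyclic graphs it therefore improves the exponent $4m+1$ of Ashvinkumar [2026] for every $m\ge3$, at the price of randomization.

These are worst-case bounds, and we have not tested the algorithms experimentally. When $W$ is small compared with $1/\varepsilon$, rebalancing combined with fast algorithms for Pareto sums, such as that of Gokaj *et al.* [2026], may be preferable. We leave open whether an exponent $m+O(1)$ can be reached on branching trees while the time remains near-linear in $LW$.

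## References

[Ashvinkumar, 2026] V Ashvinkumar. A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs. arXiv:2610.18337, 2026.

[Bacchus and Grove, 1995] F Bacchus and A Grove. Graphical models for preference and utility. In *UAI*, 1995.

[Bagnell *et al.*, 2003] J A Bagnell, S Kakade, A Ng, and J Schneider. Policy search by dynamic programming. In *NIPS*, 2003.

[Bodlaender and Hagerup, 1998] H Bodlaender and T Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM J. on Computing*, 27(6), 1998.

[Bringmann *et al.*, 2026] K Bringmann, A Kulik, and K Węgrzycki. Fine-grained complexity of approximating vector knapsack: a faster algorithm and equivalence with $k$-SUM in 2D. arXiv:2608.27600, 2026.

[Diakonikolas and Yannakakis, 2008] I Diakonikolas and M Yannakakis. Succinct approximate convex Pareto curves. In *SODA*, 2008.

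[Dubus *et al.*, 2009] J-P Dubus, C Gonzales, and P Perny. Multiobjective optimization using GAI models. In *IJCAI*, 2009.

[Esparza *et al.*, 2010] J Esparza, S Kiefer, and M Luttenberger. Newtonian program analysis. *J. of ACM*, 57(6), 2010.

[Gokaj *et al.*, 2026] G Gokaj, M Künnemann, S Storandt, and C Truschel. Approximating Pareto sum via bounded monotone min-plus convolution. arXiv:2603.25449, 2026.

[Gonzales and Perny, 2004] C Gonzales and P Perny. GAI networks for utility elicitation. In *KR*, 2004.

[Henzinger *et al.*, 2023] M Henzinger, S Neumann, H Räcke, and S Schmid. Dynamic maintenance of monotone dynamic programs and applications. In *STACS*, 2023.

[Herzel *et al.*, 2021] A Herzel, C Bazgan, S Ruzika, C Thielen, and D Vanderpooten. One-exact approximate Pareto sets. *J. of Global Optimization*, 80:87–115, 2021.

[Hoeffding, 1963] W Hoeffding. Probability inequalities for sums of bounded random variables. *J. of the American Statistical Association*, 58:13–30, 1963.

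[Lampis, 2014] M Lampis. Parameterized approximation schemes using graph widths. In *ICALP*, 2014.

[Marinescu *et al.*, 2012] R Marinescu, A Razak, and N Wilson. Multi-objective influence diagrams. In *UAI*, 2012.

[Papadimitriou and Yannakakis, 2000] C H Papadimitriou and M Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.
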